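\documentclass[preprint,10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\biboptions{numbers,sort&compress}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{asm}{Assumption}[section]
\newtheorem{defin}{Definition}[section]
\theoremstyle{definition}
\newtheorem{exm}{Example}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\numberwithin{table}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\xd}{x^\dagger}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\begin{frontmatter}
\title{On the limit of greedy block nonlinear Kaczmarz methods with momentum
without the null space condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For rank deficient nonlinear systems, greedy block Kaczmarz methods with small momentum are known to converge to the solution $\xd$ nearest to the initial point, under a componentwise tangential cone condition and a null space condition. We study what is lost without the latter. Let the cone condition hold with constant $\xi$ on a cylinder of radius $R$ about $\xd$, let $d\le R$ be the initial error, and put $\chi=(1+\omega)/(1-\omega)^2$ for the momentum parameter $\omega$. If $\chi<2(1-\xi)$, the methods converge linearly to a solution whose distance from $\xd$ is at most
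\[
\sqrt{\kappa^2R^2+d^2}-\kappa R,\qquad \kappa=\frac{(1-\xi)(2+\xi)-\chi}{\xi(1-\xi)}.
\]
We construct systems showing that this is the exact worst case, for all block parameters if $\omega=0$, and in the limit of small greedy thresholds if $\omega>0$. In the same two cases, if $2(1-\xi)<\chi<2$, the distance can be arbitrarily close to $R$, however small $d$ is. For $\xi<1/2$ we also determine the part of the error that no stepsizes and no nonnegative heavy ball momentum can remove.
\end{abstract}
\begin{keyword}
Nonlinear equations; Kaczmarz method; Heavy ball method; Minimal distance solution; Lower bound
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{sec1}
This paper is concerned with a consistent system of nonlinear equations
\begin{equation}\label{eq:sys}
f(x)=0,
\end{equation}
where $f=(f_1,\dots,f_m)^T:\D\subseteq\R^n\to\R^m$ has a continuous Jacobi matrix that need not have full column rank. The solutions may then form a continuum, and an iterative method started at $x_0$ selects one of them. The usual target is the solution $\xd$ nearest to $x_0$. For linear systems, a convergent Kaczmarz method finds it automatically, because all steps lie in the row space.

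For nonlinear problems, Hanke, Neubauer and Scherzer \cite{HNS95} proved that the Landweber iteration converges locally to some solution under a tangential cone condition. They identified the limit with $\xd$ under the additional null space condition
\begin{equation}\label{eq:null}
\N(f'(\xd))\subseteq\N(f'(x))\quad\text{for all }x\in\D .
\end{equation}
The same pattern appears for the Landweber--Kaczmarz method \cite{HLS07} and the Levenberg--Marquardt--Kaczmarz method \cite{BKL10}. It is also known that the Gauss--Newton method does not in general return a solution of minimal norm, see Pes and Rodriguez \cite{PR20}.

Wang et al.\ \cite{WLBG22} analyzed nonlinear Kaczmarz methods under a componentwise form of the cone condition. Gao and Chen \cite{GC23} observed that this form is restrictive and reduces \eqref{eq:sys} locally to a linear system. Ye and Yin \cite{YY24} introduced the residual-based weighted nonlinear Kaczmarz (RBWNK) method. In \cite{JBXL25}, Jiang, Bao, Xing and Li added a heavy ball term and obtained the RBWNK-m and MRWNK-m methods. Their main theorems replace the full column rank assumption by \eqref{eq:null} and give linear convergence to $\xd$ for small momentum. The recent analysis of adaptive momentum by Ding, Wang and Zou \cite[Theorem 3.10]{DWZ26} also assumes \eqref{eq:null}.

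Motivated by \cite{JBXL25}, we ask how far the limit $x_\infty$ can be from $\xd$ when \eqref{eq:null} is removed as well. Let $d=\|x_0-\xd\|$, and suppose that the solutions in $\D$ contain a disc of radius $R$ about $\xd$. Without momentum, the classical monotonicity of the distance to every solution \cite{HNS95} yields $\|x_\infty-\xd\|\le\sqrt{R^2+d^2}-R$. This bound does not tend to zero with the cone constant $\xi$, and we know of no sharp estimate in the literature. With $\chi=(1+\omega)/(1-\omega)^2$, where $\omega$ is the momentum parameter, put
\begin{equation}\label{eq:Delta}
\kappa(c)=\frac{(1-\xi)(2+\xi)-c}{\xi(1-\xi)},\qquad
\Delta(c)=\sqrt{\kappa(c)^2R^2+d^2}-\kappa(c)R,\qquad 0\le c\le 2(1-\xi).
\end{equation}
Under the componentwise cone condition on a cylinder about $\xd$ (Assumption \ref{asm}), we prove the following.
\begin{itemize}
\item[(a)] If $\chi<2(1-\xi)$, both methods converge linearly and $\|x_\infty-\xd\|\le\Delta(\chi)$. This bound does not depend on the dimensions or the condition number (Theorem \ref{thm:upper}).
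\item[(b)] The number $\Delta(\chi)$ cannot be lowered. If instead $2(1-\xi)<\chi<2$, then $\|x_\infty-\xd\|$ can be arbitrarily close to $R$ for every $d$. For $\omega=0$ these statements hold for both methods and all block parameters. For $\omega>0$ they hold for MRWNK-m as its threshold $\rho$ tends to zero (Theorem \ref{thm:lower}).
\item[(c)] On one explicit equation, no gradient iteration with arbitrary stepsizes and nonnegative heavy ball momentum can converge within $\D$ to a solution closer to $\xd$ than $\Delta(0)$. For $\xi<1/2$, damping attains $\Delta(0)$ in the limit (Theorem \ref{thm:floor}).
\end{itemize}
The upper bound comes from the fact that the iterates also stay close to certain points outside $\D$, where $f$ need not be defined. In the worst examples they travel along a sphere centered at such a point.

Section \ref{sec2} recalls the methods and a heavy ball identity. Section \ref{sec3} contains the upper bound and the matching constructions. The explicit equation is studied in Section \ref{sec4}, and Section \ref{sec5} lists what remains open.

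\section{Notations and Preliminaries}\label{sec2}
We write $\|\cdot\|$ for the Euclidean norm and $B(z,r)$ for a closed ball. The null space of a matrix $A$ is $\N(A)$, and its smallest nonzero singular value is $\sigma_{\min}(A)$. The $i$th row of $f'(x)$ is $f_i'(x)=\nabla f_i(x)^T$, and a subscript $\tau$ restricts a vector or a matrix to the rows in $\tau$.

\subsection{The RBWNK-m and MRWNK-m methods}
Fix an integer $q\ge2$ and $\omega\in[0,1)$. At a point $x$ with $f(x)\ne0$, the methods of \cite{JBXL25} select the index set
\begin{align*}
\tau&=\Big\{i:\ |f_i(x)|^2\ge\tfrac12\Big(\max_j|f_j(x)|^2+\tfrac1m\|f(x)\|^2\Big)\Big\} &&\text{(RBWNK-m)},\\
\tau&=\Big\{i:\ |f_i(x)|^2\ge\rho\max_j|f_j(x)|^2\Big\},\quad 0<\rho\le1 &&\text{(MRWNK-m)}.
\end{align*}
With the weights $\eta^{(i)}=|f_i(x)|^{q-2}f_i(x)$, $i\in\tau$, they compute
\begin{equation}\label{eq:g}
g(x)=\frac{\eta^Tf_\tau(x)}{\|f_\tau'(x)^T\eta\|^2}\,f_\tau'(x)^T\eta
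\end{equation}
and take $g_k=g(x_k)$ in the recursion
\begin{equation}\label{eq:hb}
x_{k+1}=x_k-g_k+\omega(x_k-x_{k-1}),\qquad k\ge0,\quad x_{-1}=x_0 .
\end{equation}
We set $g(x)=0$ if $f(x)=0$ and run \eqref{eq:hb} indefinitely. For a single equation $\phi(x)=0$, both rules give the step $g_\phi=\phi\nabla\phi/\|\nabla\phi\|^2$, whatever $q$ and $\rho$ are.

\begin{defin}
Let $0<\xi<1$. We say that $f$ satisfies the cone condition with constant $\xi$ in $\D$ if, for all $i$ and all $x,x'\in\D$,
\begin{equation}\label{eq:tcc}
f_i'(x)(x-x')=\theta\,\big(f_i(x)-f_i(x')\big)\quad\text{for some }\theta\in[1-\xi,1+\xi].
\end{equation}
\end{defin}
This is the local tangential cone condition of \cite{WLBG22,JBXL25}, except that we also allow $\xi>1/2$. It is preserved when an equation is multiplied by a constant or composed with a linear map. For $f_i(x)\ne0$ we define
\[
\ell_i(x,z)=\frac{f_i'(x)(x-z)}{f_i(x)},
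\]
which is an affine function of $z\in\R^n$. We also put $\alpha=\max_i\sup_{x\in\D}\|f_i'(x)\|^2$.

\begin{lem}\label{lem:basic}
Let $f$ satisfy \eqref{eq:tcc} in a compact set $\D$, let $x,z\in\D$ and let $f(z)=0$.
\begin{itemize}
\item[(i)] $(1-\xi)\|f(x)\|\le\|f'(z)(x-z)\|\le(1+\xi)\|f(x)\|$. In particular, $f(x)=0$ if and only if $x-z\in\N(f'(z))$.
\item[(ii)] The vector $g(x)$ is well defined, and $m\alpha\|g(x)\|^2\ge\|f(x)\|^2$.
\item[(iii)] If $z^*\in\R^n$ and $\ell_i(x,z^*)\ge c/2$ whenever $f_i(x)\neq0$, then $2\langle g(x),x-z^*\rangle\ge c\|g(x)\|^2$. This applies to $z^*=z$ with $c=2(1-\xi)$.
\end{itemize}
\end{lem}
\begin{proof}
Part (i) is \eqref{eq:tcc} for the pair $(z,x)$, as in \cite{HNS95}. For the rest we may assume $f(x)\ne0$. We have
\[
\eta^Tf_\tau(x)=\sum_{i\in\tau}|f_i(x)|^q>0,\qquad
\langle f_\tau'(x)^T\eta,\,x-z^*\rangle=\sum_{i\in\tau}|f_i(x)|^q\,\ell_i(x,z^*).
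\]
Since $\ell_i(x,z)\ge1-\xi$, the denominator in \eqref{eq:g} is nonzero, and (iii) follows from the same two formulas. Let $M_r$ be the power mean of order $r$ of the numbers $|f_i(x)|$, $i\in\tau$. The triangle inequality and the monotonicity of power means give
\[
\sqrt\alpha\,\|g(x)\|\ge M_q^q/M_{q-1}^{q-1}\ge M_q\ge M_2 .
\]
As $\tau$ collects the largest residuals, $M_2\ge\|f(x)\|/\sqrt m$. This proves (ii).
\end{proof}

\subsection{The heavy ball energy}
For a sequence of the form \eqref{eq:hb}, define
\[
v_k=x_k-x_{k-1},\qquad w_k=v_{k+1}-v_k,\qquad u_k=x_k+\frac{\omega}{1-\omega}v_k,\qquad
E_k(z)=\|u_k-z\|^2+\frac{\omega}{(1-\omega)^2}\|v_k\|^2 .
\]
Then
\begin{equation}\label{eq:u}
v_{k+1}=\omega v_k-g_k,\qquad u_{k+1}=u_k-\frac{g_k}{1-\omega},\qquad x_{k+1}=\omega x_k+(1-\omega)u_{k+1}.
\end{equation}
The sequence $u_k$ and energies of this type are standard for Polyak's method \cite{P64}, see \cite{GFJ15,CP25}. The following identity is verified in Appendix A.

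\begin{lem}\label{lem:energy}
Let $\chi=(1+\omega)/(1-\omega)^2$. For arbitrary vectors $g_k$ in \eqref{eq:hb} and every $z\in\R^n$,
\begin{equation}\label{eq:energy}
(1-\omega)\big(E_k(z)-E_{k+1}(z)\big)=2\langle g_k,x_k-z\rangle-\chi\|g_k\|^2+\omega\chi\|w_k\|^2 .
\end{equation}
\end{lem}

\begin{rem}
The condition $\chi<2(1-\xi)$ used below is not new. After a change of parameters, it is the heavy ball condition of Cortild and Peypouquet \cite[Section 3.1]{CP25} for quasi-nonexpansive maps. It implies $\xi<1/2$. Note also that $\chi<2$ means $\omega<(5-\sqrt{17})/4\approx0.219$.
\end{rem}

\section{Main Results}\label{sec3}
\subsection{Convergence analysis without the null space condition}

\begin{asm}\label{asm}
The numbers $0<\xi<1$ and $0<d\le R$ are such that the following hold.
\begin{itemize}
\item[(i)] $f$ is continuously differentiable and satisfies \eqref{eq:tcc} in a compact set $\D$.
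\item[(ii)] $\xd$ is a solution in $\D$ nearest to $x_0$, and $\|x_0-\xd\|=d$.
\item[(iii)] With $\N=\N(f'(\xd))$, the set $\D$ contains the cylinder
\[
\{\xd+s+t:\ s\in\N,\ \|s\|\le R,\ t\in\N^\perp,\ \|t\|\le3d\}.
\]
\end{itemize}
\end{asm}
We write $S_r=\{\xd+s:\ s\in\N,\ \|s\|\le r\}$. By Lemma \ref{lem:basic} (i), the disc $S_R$ consists of solutions, so $x_0-\xd\perp\N$. In particular $f'(\xd)\ne0$.

The first lemma gives convergence from a state with nonzero velocity, which the constructions will also need.

\begin{lem}\label{lem:capture}
Let $f(z)=0$ and $f'(z)\ne0$. Suppose that \eqref{eq:tcc} holds in $B(z,r)$ and that $\gamma=2(1-\xi)-\chi>0$. If the iterates of either method satisfy $\|x_K-z\|\le r$ and $E_K(z)\le r^2$, then they remain in $B(z,r)$ for $k\ge K$ and converge to a solution $x_\infty$. Moreover,
\[
\|x_k-x_\infty\|^2\le5\Big(1-\frac{\gamma\mu}{10}\Big)^{k-K}r^2,\qquad
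\mu=\frac{\sigma_{\min}^2(f'(z))}{m\alpha(1+\xi)^2}.
\]
\end{lem}
\begin{proof}
Note that $\gamma\le1\le\chi$, $\mu\le1$ and $\omega<1/4$. If $x_k\in B(z,r)$, then Lemma \ref{lem:basic} (iii) and \eqref{eq:energy} give, for every solution $z'\in B(z,r)$,
\begin{equation}\label{eq:decr}
E_{k+1}(z')\le E_k(z')-\gamma\big(\|g_k\|^2+\omega\|w_k\|^2\big).
\end{equation}
Taking $z'=z$ and using the last formula in \eqref{eq:u}, we see by induction that $u_k,x_k\in B(z,r)$ for $k\ge K$.

Let $z_k$ be the orthogonal projection of $u_k$ onto $S=z+\N(f'(z))$. It lies in $B(z,r)$, so it is a solution. Put $V_k=E_k(z_k)=\min_{z'\in S}E_k(z')$. Lemma \ref{lem:basic} (i) and (ii) give $\|g_k\|^2\ge\mu\dist(x_k,S)^2$, and \eqref{eq:u} gives $(1-\omega)v_k=-g_k-w_k$. Therefore
\begin{align*}
V_k&\le2\dist(x_k,S)^2+\frac{\omega(1+2\omega)}{(1-\omega)^2}\|v_k\|^2\\
&\le\frac2\mu\|g_k\|^2+10\,\omega\big(\|g_k\|^2+\|w_k\|^2\big)
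\le\frac{10}{\mu}\big(\|g_k\|^2+\omega\|w_k\|^2\big),
\end{align*}
where we used $2(1+2\omega)/(1-\omega)^4<10$. Now \eqref{eq:decr} with $z'=z_k$ yields
\[
V_{k+1}\le(1-\gamma\mu/10)V_k,\qquad \gamma\|g_k\|^2\le V_k .
\]
Hence $\sum\|g_k\|<\infty$, and $u_k$ converges to a point $x_\infty\in S\cap B(z,r)$.

For $j\ge k$ we have $\|u_j-z_k\|^2\le E_j(z_k)\le V_k$, so $\|x_\infty-z_k\|\le\sqrt{V_k}$. The Cauchy--Schwarz inequality gives
$\|x_k-z_k\|\le\|u_k-z_k\|+\frac{\omega}{1-\omega}\|v_k\|\le\sqrt{(1+\omega)V_k}$.
Thus $\|x_k-x_\infty\|^2\le5V_k$, and $V_K\le r^2$ completes the proof.
\end{proof}

The next lemma is the source of the constant $\kappa$. For $c<2(1-\xi)$ we have $\kappa(c)>1$, so the point $z^*$ in it may lie outside $\D$.

\begin{lem}\label{lem:outside}
Let Assumption \ref{asm} hold with $\xi\le1/2$. Let $x\in B(\xd,d)$ and $f_i(x)\ne0$.
\begin{itemize}
\item[(i)] $\ell_i(x,z')\le(1+\xi)\,\ell_i(x,z)$ for all $z,z'\in S_R$.
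\item[(ii)] $\ell_i(x,z^*)\ge c/2$ for all $c\in[0,2(1-\xi)]$ and $z^*\in S_{\kappa(c)R}$.
\end{itemize}
\end{lem}
\begin{proof}
(i) Changing the sign of $f_i$ if necessary, assume $y=f_i(x)>0$. Let $b=\nabla f_i(\xd)\in\N^\perp$. By \eqref{eq:tcc} for $(\xd,x)$, we have $y\le\|b\|d/(1-\xi)$, so $a=b/\|b\|$ is defined. For $z\in S_R$ and $0<r\le3d$, condition \eqref{eq:tcc} for the pairs $(\xd,z+ra)$ and $(z+ra,z)$ gives
\[
f_i(z+ra)\ge\frac{\|b\|r}{1+\xi},\qquad f_i'(z+ra)\,a>0 .
\]
Since $\xi\le1/2$, we get $f_i(z+3da)\ge y$. Hence $r\mapsto f_i(z+ra)$ has a continuous inverse $h_z$ on $[0,y]$, with $h_z(0)=0$ and
\[
h_z'(y_1)=\frac{1}{f_i'(z+h_z(y_1)a)\,a},\qquad 0<y_1\le y .
\]
Let $z'\in S_R$, and let $\tilde x\in\D$ satisfy $f_i(\tilde x)=y_1\in(0,y]$. The function $f_i$ takes the same value at $\tilde x$ and at $z'+h_{z'}(y_1)a$. So \eqref{eq:tcc} gives
\begin{equation}\label{eq:flat}
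f_i'(\tilde x)(\tilde x-z')=h_{z'}(y_1)\,f_i'(\tilde x)\,a .
\end{equation}
Choose $\tilde x=z+h_z(y_1)a$, and apply \eqref{eq:tcc} to the pair $(\tilde x,\,z'+h_{z'}(y_2)a)$ with $0\le y_2<y_1$. By \eqref{eq:flat},
\[
\frac{h_{z'}(y_1)-h_{z'}(y_2)}{h_z'(y_1)}\le(1+\xi)(y_1-y_2).
\]
Letting $y_2\to y_1$ shows that $h_{z'}'\le(1+\xi)h_z'$ on $(0,y]$. Consequently $h_{z'}(y)\le(1+\xi)h_z(y)$.

Finally, \eqref{eq:flat} with $\tilde x=x$ says that $\ell_i(x,z)=h_z(y)\,f_i'(x)a/y$ for every $z\in S_R$. The common factor $f_i'(x)a/y$ is positive because $\ell_i(x,z)\ge1-\xi$. This proves (i).

(ii) Put $\beta=(\kappa(c)-1)/2\ge0$, so that $(1-\beta\xi)(1-\xi)=c/2\ge0$. The points $z=\xd+(z^*-\xd)/\kappa(c)$ and $z'=2\xd-z$ lie in $S_R$, and $z^*=z+\beta(z-z')$. By (i),
\[
\ell_i(x,z^*)=\ell_i(x,z)+\beta\big(\ell_i(x,z)-\ell_i(x,z')\big)\ge(1-\beta\xi)\,\ell_i(x,z)\ge c/2.\qedhere
\]
\end{proof}

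\begin{thm}\label{thm:upper}
Let Assumption \ref{asm} hold, and let $\gamma=2(1-\xi)-\chi>0$. For all $q\ge2$ and $\rho\in(0,1]$, the iterates of RBWNK-m and MRWNK-m remain in $B(\xd,d)$ and converge to a solution $x_\infty$, with
\begin{equation}\label{eq:rate}
\|x_k-x_\infty\|^2\le5\left(1-\frac{\gamma\,\sigma_{\min}^2(f'(\xd))}{10\,m\alpha(1+\xi)^2}\right)^kd^2
\end{equation}
and
\begin{equation}\label{eq:main}
\|x_\infty-\xd\|\le\Delta(\chi)\le\frac{d^2}{2\kappa(\chi)R}.
\end{equation}
\end{thm}
\begin{proof}
Lemma \ref{lem:capture} with $z=\xd$, $r=d$ and $K=0$ gives everything except \eqref{eq:main}. Let $\kappa=\kappa(\chi)$ and $z^*\in S_{\kappa R}$. Lemmas \ref{lem:outside} (ii) and \ref{lem:basic} (iii) give $2\langle g_k,x_k-z^*\rangle\ge\chi\|g_k\|^2$. By \eqref{eq:energy}, $E_k(z^*)$ is nonincreasing, so $\|u_k-z^*\|\le\|x_0-z^*\|$. Then \eqref{eq:u} gives
\begin{equation}\label{eq:allk}
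\|x_k-z^*\|\le\|x_0-z^*\|\qquad\text{for all }k .
\end{equation}
We have $x_\infty-\xd\in\N$. If this vector is nonzero, choose $z^*=\xd-\kappa R\,(x_\infty-\xd)/\|x_\infty-\xd\|$. In the limit, \eqref{eq:allk} becomes $(\kappa R+\|x_\infty-\xd\|)^2\le\kappa^2R^2+d^2$, which gives \eqref{eq:main}.
\end{proof}

\begin{rem}
By \eqref{eq:allk}, the component of $x_k-\xd$ in $\N$ has length at most $\Delta(\chi)$ for every $k$, so early stopping does not affect the bound on this component. In \cite{JBXL25}, the guaranteed decrease per step and the admissible momentum both tend to zero with $m^{1-q}\sigma_{\min}^2/\alpha$, and for MRWNK-m also with $\rho$. The estimate \eqref{eq:rate} contains neither $q$ nor $\rho$, and the admissible momentum depends only on $\xi$.
\end{rem}

\subsection{Sharpness of the bound}
From now on we write $x=(s,t)$ with $s\in[-R,R]$ and $t\in\R^{n-1}$. Each system constructed below is smooth, satisfies \eqref{eq:tcc} on this whole slab, and has the solution set $\{t=0\}$. The initial point is $(0,t_0)$ with $\|t_0\|=d$. Thus $\xd=0$, and Assumption \ref{asm} holds when $\D$ is the product of $[-R,R]$ and a sufficiently large closed ball.

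We start in the plane, with the function $t/(P+s)$, $P>R$. Direct differentiation shows that
\begin{equation}\label{eq:frac}
F(s,t)=\frac{t}{P+s}\quad\text{satisfies}\quad F'(x)(x-x')=\frac{P+s'}{P+s}\,\big(F(x)-F(x')\big).
\end{equation}
Its level lines all pass through $p=(-P,0)$. We modify $F$ near finitely many of these lines, so that the steps taken from them become as long as \eqref{eq:tcc} permits. Call a pair $(P,H)$ \emph{admissible} if
\begin{equation}\label{eq:adm}
P>\frac{2+\xi}{\xi}R,\qquad P+R\le H<\frac{P-R}{1-\xi}.
\end{equation}
The first inequality says that $P+R<(1+\xi)(P-R)$. In particular, each such $P$ admits some $H$.

\begin{lem}\label{lem:phi}
Let $(P,H)$ be admissible, let $\nu>0$, and let $Y$ be a nonempty finite subset of $\R\setminus[-\nu,\nu]$. There is a smooth function $\phi$ on $[-R,R]\times\R$ that satisfies \eqref{eq:tcc}, has $\partial_t\phi>0$, and has the following properties.
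\begin{itemize}
\item[(i)] $\phi(x)=F(x)$ whenever $|F(x)|\le\nu$.
\item[(ii)] If $F(x)=y\in Y$, then $\phi(x)=y$ and $\nabla\phi(x)=(-y,1)/H$.
\end{itemize}
\end{lem}
\begin{proof}
For each $\varepsilon>0$, Appendix B provides a smooth function $\Psi:\R\to\R$ such that $\Psi=0$ on $[-\nu,\nu]\cup Y$, $\Psi'=1$ on $Y$, and
\begin{equation}\label{eq:Psi}
-\varepsilon\le\Psi'\le1,\qquad\frac{\Psi(y')-\Psi(y)}{y'-y}\le\Psi'(y)+\varepsilon\quad\text{for }y'\ne y .
\end{equation}
Put
\[
T(y,s)=y(P+s)+(H-P-s)\Psi(y),\qquad J(\psi,s)=(1-\psi)(P+s)+\psi H .
\]
The function $J$ is nondecreasing in $\psi$, and it is nondecreasing in $s$ when $\psi\le1$. For small $\varepsilon$ we have $\partial_yT=J(\Psi'(y),s)\ge J(-\varepsilon,-R)>0$. Hence $t=T(y,s)$ defines a smooth function $y=\phi(s,t)$, with $\nabla\phi=(-\partial_sT,1)/\partial_yT$. Properties (i) and (ii) follow from the values of $\Psi$ and $\Psi'$.

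Let $\phi(x)=y$ and $\phi(x')=y'$. Since $T$ is affine in $s$,
\[
\phi'(x)(x-x')=\frac{T(y,s')-T(y',s')}{\partial_yT(y,s)}.
\]
This is zero if $y=y'$. Otherwise it equals $\theta(y-y')$ with $\theta=J(\bar\psi,s')/J(\Psi'(y),s)$, where $\bar\psi\in[-\varepsilon,1]$ is the difference quotient in \eqref{eq:Psi}. Thus
\[
\frac{J(-\varepsilon,-R)}{H}\le\theta\le\max_{-\varepsilon\le\psi\le1}\frac{J(\psi+\varepsilon,R)}{J(\psi,-R)} .
\]
As $\varepsilon\to0$, the left side tends to $(P-R)/H>1-\xi$, and the right side tends to $(P+R)/(P-R)<1+\xi$. So \eqref{eq:tcc} holds for small $\varepsilon$.
\end{proof}

Let $a\in\R^{n-1}$ be a unit vector, and let $x=(s,t)$ satisfy $\langle a,t\rangle=y(P+s)$. If $y\in Y$, the step of the equation $\phi(s,\langle a,t\rangle)=0$ at $x$ is
\[
G(y,a)=\frac{Hy}{1+y^2}\,(-y,a).
\]
For any real $y$ and such $x$, the vector $G=G(y,a)$ is orthogonal to $x-p$, and its first coordinate is $-\|G\|^2/H$. Consequently
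\begin{equation}\label{eq:center}
2\langle G,x-z^*\rangle=\chi\|G\|^2,\qquad\text{where } z^*=(\zeta,0),\quad\zeta=\frac{\chi H}{2}-P .
\end{equation}
For these steps and $z=z^*$, the first two terms on the right of \eqref{eq:energy} cancel.

\begin{lem}\label{lem:zeta}
If $\chi<2(1-\xi)$, every $\zeta<-\kappa(\chi)R$ arises in \eqref{eq:center} from an admissible pair. If $2(1-\xi)<\chi<2$, every real $\zeta$ does.
\end{lem}
\begin{proof}
The admissible pairs form a convex set, so the values of $\zeta$ form an interval. For fixed $P$, these values fill the interval
\[
\Big[\frac\chi2(P+R)-P,\ \frac{\chi(P-R)}{2(1-\xi)}-P\Big).
\]
Since $\chi<2$, the left endpoint tends to $-\infty$ as $P\to\infty$. If $\chi<2(1-\xi)$, the right endpoint tends to $-\kappa(\chi)R$ as $P\downarrow(2+\xi)R/\xi$. If $\chi>2(1-\xi)$, it tends to $+\infty$ as $P\to\infty$.
\end{proof}

With momentum, the last term of \eqref{eq:energy} must also be made small. This is achieved by a slow spiral in $\R\times\R^2$. Rotating trajectories are a known tool for testing heavy ball iterations \cite{CP25,GTD25}.

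\begin{lem}\label{lem:spiral}
Let $n=3$, $0<\omega<1$ and $0<s_*<R$. Let $(P,H)$ be admissible with $(s_*-\zeta)^2<\zeta^2+d^2$. For every sufficiently small $y>0$ there are $N\ge1$ and unit vectors $a_0,\dots,a_{N-1}$ such that \eqref{eq:hb} with $g_k=G(y,a_k)$ has the following properties.
\begin{itemize}
\item[(i)] $\langle a_k,t_k\rangle=y(P+s_k)$ for $k<N$.
\item[(ii)] $0=s_0<s_1<\dots<s_N\le\hat s$, where $\hat s$ is the first coordinate of $u_N$. Moreover, $\hat s\to s_*$ as $y\to0$.
\item[(iii)] $\det(t_{N-1},t_N)\ne0$.
\end{itemize}
\end{lem}
\begin{proof}
The concave function $\zeta^2+d^2-(s-\zeta)^2$ is positive at $0$ and at $s_*$. So it is at least $4b^2$ on $[0,s_*]$ for some $b>0$. As long as $s_k\le s_*$ and $\|t_k\|\ge b$, let $a_k$ be the counterclockwise rotation of $t_k/\|t_k\|$ through the angle
\[
\vartheta_k=\arccos\frac{y(P+s_k)}{\|t_k\|}=\frac\pi2+O(y).
\]
Here and below, the implied constants do not depend on $k$ or $y$. Let $N$ be the first index at which one of the two inequalities fails. Property (i) holds by construction.

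By \eqref{eq:u}, we have $\|v_k\|\le Hy/(1-\omega)$ and $s_{k+1}-s_k\ge Hy^2/(1+y^2)$. In particular $N=O(y^{-2})$. For $1\le k<N$, the unit vectors in the directions of $t_k$ and $t_{k-1}$ differ by at most $2\|v_k\|/b$. Hence $a_k-a_{k-1}=O(y)$ and $g_k-g_{k-1}=O(y^2)$. From $w_0=-g_0$ and $w_k=\omega w_{k-1}-(g_k-g_{k-1})$ we obtain
\[
\|w_k\|\le\omega^kHy+O(y^2),\qquad\sum_{k<N}\|w_k\|^2=O(y^2).
\]
Now \eqref{eq:energy} and \eqref{eq:center} give $E_N(z^*)=\zeta^2+d^2+O(y^2)$. Since $v_N=O(y)$, it follows that
\[
(s_N-\zeta)^2+\|t_N\|^2=\zeta^2+d^2+O(y).
\]
If $s_N\le s_*$, then $\|t_N\|^2\ge4b^2-O(y)>b^2$ for small $y$, contrary to the definition of $N$. Thus $s_{N-1}\le s_*<s_N$, and (ii) follows from $v_N=O(y)$.

Finally, write $g_k^t$ for the $t$-part of $g_k$. The recursion \eqref{eq:hb} implies
\begin{equation}\label{eq:det}
\det(t_k,t_{k+1})=\omega\det(t_{k-1},t_k)-\det(t_k,g_k^t).
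\end{equation}
Here $\det(t_{-1},t_0)=0$, and $\det(t_k,g_k^t)>0$ because $\sin\vartheta_k>0$. This proves (iii).
\end{proof}

The spiral uses one prescribed equation in each iteration. The next lemma makes the greedy block rule follow such a prescription.

\begin{lem}\label{lem:schedule}
Let $\phi_0,\dots,\phi_{K-1}$ be smooth functions on the slab that satisfy \eqref{eq:tcc} and vanish on $\{t=0\}$. Let $\bar x_k=(\bar s_k,\bar t_k)$, $k\le K$, be generated by \eqref{eq:hb} with $g_k=g_{\phi_k}(\bar x_k)$. Suppose that $|\bar s_k|<R$ for $k\le K$, that $\phi_k(\bar x_k)\ne0$ for $k<K$, and that $\bar t_0,\dots,\bar t_{K-1}$ are linearly independent.

Then there is $\rho_0>0$ such that, for every $\rho\in(0,\rho_0]$ and $q\ge2$, there are systems $f^{(M)}$, $M=1,2,\dots$, with the following properties.
\begin{itemize}
\item[(i)] Each equation of $f^{(M)}$ is a multiple of some $\phi_j$ or a linear form in $t$, and the solution set is $\{t=0\}$.
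\item[(ii)] For each $k\le K$, the $k$th MRWNK-m iterate from $\bar x_0$ tends to $\bar x_k$ as $M\to\infty$.
\end{itemize}
\end{lem}
\begin{proof}
Scaling does not change $g_{\phi_j}$, so assume $\phi_j(\bar x_j)=1$. Choose $C\ge1$ with $|\phi_j(\bar x_k)|\le C$ and $\|\bar t_k\|\le C$ for $j,k<K$. Put $b_j=(4C)^j$ and $\rho_0=b_K^{-2}$. Choose linear forms $L_j$ with $L_j(\bar t_k)=\delta_{jk}$ for $j,k<K$. The system $f^{(M)}$ consists of
\begin{itemize}
\item $M^{K-j}$ copies of $2b_j\phi_j$, for $0\le j<K$;
\item the linear forms $\rho^{-1/2}b_jL_j(t)$, for $0\le j<K$;
\item the coordinates of $t$.
\end{itemize}
Then (i) is clear. At $\bar x_k$, $k<K$, the residuals in the first and third groups have modulus at most $b_K/2<\rho^{-1/2}$. Hence the largest modulus is $\rho^{-1/2}b_k$, and an equation is selected exactly when its residual has modulus at least $b_k$. The copies of $2b_k\phi_k$ have residual $2b_k$. For $j<k$, the copies of $2b_j\phi_j$ have residuals of modulus at most $b_k/2$.

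By continuity, $\bar x_k$ has a compact neighborhood $U_k$, independent of $M$, on which the copies with $j=k$ are selected, those with $j<k$ are not, and $\phi_k\nabla\phi_k\ne0$. The remaining equations are $O(M^{K-k-1})$ in number, and their values and gradients are bounded on $U_k$. Thus, uniformly on $U_k$,
\[
M^{k-K}\eta^Tf_\tau\to(2b_k)^q|\phi_k|^q,\qquad
M^{k-K}(f_\tau')^T\eta\to(2b_k)^q|\phi_k|^{q-2}\phi_k\nabla\phi_k .
\]
By \eqref{eq:g}, $g\to g_{\phi_k}$ uniformly on $U_k$. Induction on $k$ gives (ii).
\end{proof}

\begin{thm}\label{thm:lower}
Let $0<\xi<1$, $0<d\le R$, $\chi<2$ and $\chi\ne2(1-\xi)$. Put
\[
\Delta_*=\begin{cases}\Delta(\chi),&\chi<2(1-\xi),\\ R,&\chi>2(1-\xi).\end{cases}
\]
Let $0<s_*<\Delta_*$ and $\delta>0$. In each of the two cases below, there is a smooth system satisfying Assumption \ref{asm} with these $\xi,R,d$, whose iterates remain in $\D$ and converge to a solution $x_\infty$ with
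\[
s_*-\delta\le\|x_\infty-\xd\|\le s_*+\delta .
\]
\begin{itemize}
\item[(i)] $\omega=0$, for either method and all $q$ and $\rho$. Here one equation in two unknowns suffices.
\item[(ii)] $\omega>0$, for MRWNK-m with any $q$ and any $\rho\le\rho_0$, where $\rho_0>0$ depends on $\xi,\omega,R,d,s_*,\delta$.
\end{itemize}
\end{thm}
\begin{proof}
Put $\zeta_*=(s_*^2-d^2)/(2s_*)$. This is an increasing function of $s_*$. If $\chi<2(1-\xi)$, it equals $-\kappa(\chi)R$ at $s_*=\Delta(\chi)$. By Lemma \ref{lem:zeta}, in both regimes every $\zeta$ close to $\zeta_*$ comes from an admissible pair.

(i) Take $\zeta=\zeta_*$, $\bar x_0=(0,d)$ and
\[
\bar x_{k+1}=\bar x_k-G(y_k,1),\qquad y_k=F(\bar x_k).
\]
By \eqref{eq:center} with $\chi=1$, all $\bar x_k$ lie on the circle through $\bar x_0$ with center $(\zeta_*,0)$. This circle meets the axis $t=0$ at $s=s_*$ and at $s=-d^2/s_*$. The first coordinates of the $\bar x_k$ increase by $Hy_k^2/(1+y_k^2)$ and stay in $[0,s_*]$. Hence $y_k\to0$ and $\bar x_k\to(s_*,0)$.

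Choose $N\ge1$ such that $|y_N|<|y_k|$ for all $k<N$ and
\begin{equation}\label{eq:N}
\|\bar x_N-(s_*,0)\|+2(P+R)|y_N|<\min\{\delta,R-s_*\}.
\end{equation}
If some $y_k$ vanishes, the first such index will do. Otherwise $N$ exists because $y_k\to0$. Apply Lemma \ref{lem:phi} with $Y=\{y_0,\dots,y_{N-1}\}$ and $|y_N|<\nu<\min_{k<N}|y_k|$, and take $f=\phi$. The method reproduces $\bar x_0,\dots,\bar x_N$.

At a point with $F(x)=y$ and $|y|<\nu$, the step is
\begin{equation}\label{eq:gF}
g_F(x)=\frac{(P+s)y}{1+y^2}\,(-y,1).
\end{equation}
It has length at most $(P+R)|y|$, and it replaces $y$ by $y^3/(1+2y^2)$, whose modulus is at most $|y|/2$. So the steps after $\bar x_N$ have total length at most $2(P+R)|y_N|$. By \eqref{eq:N}, the iterates stay in the slab and converge to a solution within $\delta$ of $(s_*,0)$.

(ii) Take $\zeta$ slightly larger than $\zeta_*$, so that $(s_*-\zeta)^2<\zeta^2+d^2$. Apply Lemma \ref{lem:spiral} with $y$ so small that $\hat s<R$ and $|\hat s-s_*|\le\delta/2$. Let $\phi$ be given by Lemma \ref{lem:phi} with $Y=\{y\}$ and $\nu=y/2$. For $k<N$, the vector $g_k$ of the spiral is the step of the equation $\phi(s,\langle a_k,t\rangle)=0$.

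\emph{Descent to the axis.} For $k\ge N$, continue \eqref{eq:hb} with $g_k=(0,t_k)$. By \eqref{eq:det} and Lemma \ref{lem:spiral} (iii), $t_k$ never vanishes. So $g_k$ is the step of the linear equation $\langle a_k,t\rangle=0$, where $a_k=t_k/\|t_k\|$. The first coordinate of $u_k$ remains $\hat s$, and $s_k$ increases to $\hat s$. Also $t_{k+1}=\omega(t_k-t_{k-1})$, and the roots of $X^2-\omega X+\omega$ have modulus $\sqrt\omega<1$. Hence $x_k\to\hat z=(\hat s,0)$. Since $\chi<2$, we can fix $r$ with
\[
0<r<\min\{\delta/2,\ \hat s,\ R-\hat s,\ \nu P\},\qquad\chi<2(1-2r/P).
\]
Then we fix $K>N$ with
\begin{equation}\label{eq:open}
\|x_K-\hat z\|<r,\qquad E_K(\hat z)<r^2 .
\end{equation}

\emph{Realization by the greedy rule.} Enlarge the $t$-space by $K$ new orthonormal directions $e_0,\dots,e_{K-1}$. In the $k$th equation, replace $a_k$ by the unit vector $a_k\cos\varepsilon+e_k\sin\varepsilon$. The points generated by using these $K$ equations in order depend continuously on $\varepsilon$. For small $\varepsilon>0$ they still satisfy $|s_k|<R$ and \eqref{eq:open}, and the $k$th equation still has a nonzero residual at $x_k$. Thus $t_{k+1}$ has a nonzero component along $e_k$, while $t_0,\dots,t_k$ have none. So the $t_k$ are linearly independent, and Lemma \ref{lem:schedule} applies. For $\rho\le\rho_0$ and large $M$, the MRWNK-m iterates of $f=f^{(M)}$ lie in the slab up to time $K$ and satisfy \eqref{eq:open}.

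\emph{Convergence.} In $B(\hat z,r)$ we have $s\ge0$ and $\|t\|\le\nu P$. By Lemma \ref{lem:phi} (i), each equation of $f$ is there either linear or a multiple of $\langle a,t\rangle/(P+s)$. By \eqref{eq:frac}, $f$ satisfies the cone condition in this ball with the constant $2r/P$. Lemma \ref{lem:capture} shows that the iterates converge to a solution in $B(\hat z,r)$, which is within $\delta$ of $(s_*,0)$.
\end{proof}

\begin{rem}
By Theorems \ref{thm:upper} and \ref{thm:lower}, the best constant $C$ for which $\|x_\infty-\xd\|\le Cd^2/R$ holds for all $d\le R$ and all $\rho$ is $1/(2\kappa(\chi))$ when $\chi<2(1-\xi)$. It increases with the momentum and tends to $1/2$ as $\chi\uparrow2(1-\xi)$. For $2(1-\xi)<\chi<2$ it is infinite. Table \ref{tab} illustrates this jump.
\end{rem}

\begin{table}[ht]
\centering
\caption{The best constant in $\|x_\infty-\xd\|\le Cd^2/R$ that is valid for all $\rho$, rounded to three decimals}\label{tab}
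\begin{tabular}{ccccc}
\toprule
 &$\omega=0$&$\omega=0.05$&$\omega=0.1$&$\omega=0.15$\\
\midrule
$\xi=0.1$&0.051&0.062&0.085&0.151\\
$\xi=0.2$&0.105&0.134&0.199&0.475\\
$\xi=0.3$&0.172&0.235&0.417&$\infty$\\
$\xi=0.4$&0.273&0.434&$\infty$&$\infty$\\
\bottomrule
\end{tabular}
\end{table}

\begin{rem}
The shape of the domain does not affect the leading term. Let $\chi<2(1-\xi)$, $\D=B(\xd,R)$ and $d\le R/4$. Theorem \ref{thm:upper} applies with the radius $\sqrt{R^2-9d^2}$. The systems of Theorem \ref{thm:lower} can be restricted to $\D$, since their iterates stay in $B(\xd,d)$. So the worst case on the ball, taken over all $\rho$, is
$\frac{d^2}{2\kappa(\chi)R}\big(1+O(d^2/R^2)\big)$.
\end{rem}

\section{An explicit example}\label{sec4}
The threshold $\rho_0$ in Theorem \ref{thm:lower} (ii) is very small. In this section we use the unmodified function \eqref{eq:frac}, which gives a weaker constant but applies to every block rule and to other methods as well.

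\begin{exm}\label{ex}
Let $0<\xi<1$, $0<d\le R$ and
\[
f(s,t)=\frac{t}{P+s},\qquad P=\kappa(0)R=\frac{2+\xi}{\xi}R,\qquad|s|\le R,\qquad x_0=(0,d).
\]
Since $(P+R)/(P-R)=1+\xi$, identity \eqref{eq:frac} shows that Assumption \ref{asm} holds with $\xd=0$. The function is analytic, its Jacobi matrix has constant rank, and it has the same solutions as the linear equation $t=0$.
\end{exm}

Let $\gamma=2(1-\xi)-\chi>0$. By \eqref{eq:gF}, every $g_k$ has a nonpositive first coordinate, and that of $g_0$ is $-Pd^2/(P^2+d^2)$. By \eqref{eq:u}, $x_\infty=x_0-(1-\omega)^{-1}\sum_kg_k$. As $\xi<1/2$ and $P\ge5d$, we obtain
\begin{equation}\label{eq:allrules}
\|x_\infty-\xd\|\ge\frac{Pd^2}{(1-\omega)(P^2+d^2)}\ge\frac{\xi d^2}{3R}.
\end{equation}
On the other hand, $\kappa(\chi)\ge\gamma/\xi$ gives $\Delta(\chi)\le\xi d^2/(2\gamma R)$. Hence, for RBWNK-m and for MRWNK-m with any fixed $\rho$, the bound $\Delta(\chi)$ exceeds the true worst case by a factor of at most $3/(2\gamma)$.

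\begin{thm}\label{thm:floor}
\begin{itemize}
\item[(i)] In Example \ref{ex}, consider any sequence with $|s_k|\le R$ of the form
\[
x_{k+1}=x_k-\lambda_k\nabla f(x_k)+\omega_k(x_k-x_{k-1}),\qquad x_{-1}=x_0,\quad\lambda_k\in\R,\quad\omega_k\ge0 .
\]
Every solution that is a cluster point of this sequence has distance at least $\Delta(0)$ from $\xd$.
\item[(ii)] Let $f$ be any system satisfying Assumption \ref{asm} with $\xi<1/2$, and let $0<\lambda\le1$. For either block rule, the damped iteration $x_{k+1}=x_k-\lambda g(x_k)$ converges to a solution at distance at most $\Delta(\lambda)$ from $\xd$. This bound tends to $\Delta(0)$ as $\lambda\to0$.
\end{itemize}
\end{thm}
\begin{proof}
(i) With $p=(-P,0)$, we have $\nabla f(x)\perp x-p$. Therefore
\[
\langle v_{k+1},x_k-p\rangle=\omega_k\langle v_k,x_k-p\rangle,\qquad
\langle v_{k+1},x_{k+1}-p\rangle=\langle v_{k+1},x_k-p\rangle+\|v_{k+1}\|^2 .
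\]
Since $v_0=0$, both quantities are nonnegative by induction. Their sum is $\|x_{k+1}-p\|^2-\|x_k-p\|^2$, so $\|x_k-p\|$ is nondecreasing. A cluster point $(s,0)$ thus satisfies $P+s\ge\sqrt{P^2+d^2}$, that is, $s\ge\Delta(0)$.

(ii) If $x_k\in B(\xd,d)$, Lemmas \ref{lem:outside} (ii) and \ref{lem:basic} (iii) give
\[
\|x_{k+1}-z^*\|^2\le\|x_k-z^*\|^2-\lambda(c-\lambda)\|g(x_k)\|^2,\qquad z^*\in S_{\kappa(c)R},\quad 0\le c\le2(1-\xi).
\]
First take $c=2(1-\xi)>\lambda$, for which $\kappa(c)=1$. Then the iterates stay in $B(\xd,d)$, their distance to each point of $S_R$ is nonincreasing, and $g(x_k)\to0$. By Lemma \ref{lem:basic} (i) and (ii), every cluster point lies in $S_R$, so the sequence converges. Now take $c=\lambda$, and choose $z^*$ as at the end of the proof of Theorem \ref{thm:upper}.
\end{proof}

\begin{rem}
For a single equation, the Landweber, steepest descent, Gauss--Newton and Levenberg--Marquardt steps are multiples of $\nabla f(x_k)$. So part (i) covers all of them, with or without adaptive nonnegative heavy ball momentum. It does not cover methods that pull the iterates back towards $x_0$. The orthogonality argument in its proof is familiar for scale invariant objectives, see Salimans and Kingma \cite{SK16}.
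\end{rem}

\section{Conclusion}\label{sec5}
The null space condition cannot be removed from the theorems of \cite{JBXL25} if the limit is to be $\xd$. Under Assumption \ref{asm} and $\chi<2(1-\xi)$, linear convergence survives, and the limit misses $\xd$ by at most $\Delta(\chi)$. This is the exact worst case for $\omega=0$, and it is the best bound valid for all $\rho$ when $\omega>0$. For $2(1-\xi)<\chi<2$, no bound valid for all $\rho$ tends to zero with the initial error.

Some questions remain open. For $\omega>0$ and a fixed block rule, we have determined the worst case only up to the factor given after \eqref{eq:allrules}. We have not determined it for $\chi=2(1-\xi)$ or for $\chi\ge2$. Lemma \ref{lem:outside} uses the componentwise cone condition, and we do not know the exact constant under the weaker normwise condition of \cite{HNS95}.

\section*{Appendix}
\subsection*{A. The proof of Lemma \ref{lem:energy}}
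By \eqref{eq:u} and the definition of $u_k$,
\begin{align*}
(1-\omega)^2\big(\|u_{k+1}-z\|^2-\|u_k-z\|^2\big)
&=-2(1-\omega)\langle g_k,x_k-z\rangle-2\omega\langle g_k,v_k\rangle+\|g_k\|^2\\
&=-2(1-\omega)\langle g_k,x_k-z\rangle+\|v_{k+1}\|^2-\omega^2\|v_k\|^2 .
\end{align*}
Adding $\omega(\|v_{k+1}\|^2-\|v_k\|^2)$ gives
\[
(1-\omega)^2\big(E_{k+1}(z)-E_k(z)\big)=-2(1-\omega)\langle g_k,x_k-z\rangle+(1+\omega)\big(\|v_{k+1}\|^2-\omega\|v_k\|^2\big).
\]
Moreover,
\[
\|g_k\|^2-\omega\|w_k\|^2=\|v_{k+1}-\omega v_k\|^2-\omega\|v_{k+1}-v_k\|^2=(1-\omega)\big(\|v_{k+1}\|^2-\omega\|v_k\|^2\big).
\]
Substituting this and dividing by $-(1-\omega)$ proves \eqref{eq:energy}.

\subsection*{B. The construction of $\Psi$ in Lemma \ref{lem:phi}}
Put $\varepsilon'=\varepsilon/(2|Y|)$. Choose $r>0$ so that the intervals $[\bar y-r,\bar y+r]$, $\bar y\in Y$, are disjoint from each other and from $[-\nu,\nu]$. Let $\Lambda:\R\to[0,1]$ be smooth, equal to $1$ near $-\infty$ and to $0$ on $[\log r,\infty)$, with $-\varepsilon'\le\Lambda'\le0$. Define
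\[
W(y)=\Lambda(\log|y|),\qquad W(0)=1,\qquad b(y)=yW(y).
\]
Then $b$ is smooth and supported in $[-r,r]$, with $b(0)=0$, $b'(0)=1$ and $W-\varepsilon'\le b'\le W$. For $y'\ne y$,
\[
\frac{b(y')-b(y)}{y'-y}=W(y)+\frac{y'\,\big(W(y')-W(y)\big)}{y'-y}.
\]
Since $W$ is a nonincreasing function of $|y|$, the last term is nonpositive unless $yy'<0$ and $|y'|<|y|$. In that case it is at most
\[
\varepsilon'\,\frac{|y'|}{|y|}\log\frac{|y|}{|y'|}\le\varepsilon' .
\]
So the difference quotient of $b$ is always at most $b'(y)+2\varepsilon'$. The function $\Psi(y)=\sum_{\bar y\in Y}b(y-\bar y)$ therefore satisfies the second inequality in \eqref{eq:Psi}. Its other properties hold because the summands have disjoint supports that avoid $[-\nu,\nu]$.

\end{document}
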